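# Sharp efficiency limits of repeated bias correction for single-index models with clustered data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias-corrected GEE for clustered single-index models is assembled from marginal regressions on the index. In this paper we determine how efficient an estimator of this kind can be. The clusters are i.i.d., of fixed size, with a known error covariance $\Sigma$. We consider regular estimators whose influence function is given by a fixed formula with $d$ nested rounds of marginal regressions, allowing any continuous maps of polynomial growth between rounds. Over designs satisfying the usual smoothness conditions, with no uniform bound on the constants, their worst-case efficiency is at most
$$\tanh^2\Big(d\log\frac{\sqrt{\kappa_*}+1}{\sqrt{\kappa_*}-1}\Big),$$
where $\kappa_*$ is the smallest condition number of a diagonal rescaling of $\Sigma$. Given a $\sqrt n$-consistent initial estimator, an undersmoothed, repeatedly bias-corrected GEE attains this value. Hence no such formula is efficient for all designs unless $\Sigma$ is diagonal, and a prescribed efficiency requires a depth of order $\sqrt{\kappa_*}$. The estimator of Lai, Wang and Lian has depth two. With the true covariance and a reweighted, undersmoothed link estimate, it is minimax at that depth.

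**Keywords and phrases:** Chebyshev polynomial; Generalized estimating equation; Longitudinal data; Semiparametric efficiency; Single-index model.

**Short title:** Limits of bias correction

## 1 Introduction

Repeated measurements on a subject usually come with several covariates and with correlated errors. The single-index model handles the covariates through one unknown function of one variable. For clusters $i=1,\dots,n$, with responses $Y_i\in\mathbb R^m$ and $p\times m$ covariate matrices $\mathbb X_i=(X_{i1},\dots,X_{im})$, it reads
$$Y_i=g(\mathbb X_i^T\beta_0)+\varepsilon_i,\qquad E(\varepsilon_i\mid\mathbb X_i)=0,\qquad \operatorname{Var}(\varepsilon_i\mid\mathbb X_i)=\Sigma. \tag{1.1}$$
The link $g$ acts coordinatewise and $\|\beta_0\|=1$. Throughout, the clusters are i.i.d., $m$ and $p$ are fixed, and $\Sigma$ is known and positive definite.

Following Li et al. (2010), Lai, Wang and Lian (2012) estimate $\beta_0$ by a bias-corrected GEE. They regress both the response and the covariates on the index, ignoring the clusters, and combine the residuals through a working covariance matrix. Only ordinary one-dimensional smoothers are needed. The construction has been extended by Chen et al. (2015), who conjecture that efficiency may require a modification, and by Li, Lai and Lian (2015), who also combine several working matrices.

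Much is known about the related partially linear models. Lin and Carroll (2001) showed that the analogous estimator is generally inefficient, even with the true covariance. Efficiency can be reached by iterating a correlation-weighted kernel estimator (Wang, Carroll and Lin, 2005) or by splines of growing dimension (Huang, Zhang and Zhou, 2007; Cheng, Zhou and Huang, 2014). Cai and Wang (2019) treat single-index models. This literature observes that the efficient score solves an integral equation with no closed-form solution. To our knowledge, it neither proves that explicit formulas must fail nor determines how close they can come.

In this paper we answer both questions for formulas built from marginal regressions. Define
$$\kappa_*=\min\{\kappa:\ \Delta\le\Sigma\le\kappa\Delta\text{ for some positive diagonal matrix }\Delta\}, \tag{1.2}$$
and, with $T_d$ the Chebyshev polynomial of degree $d$ and $\kappa>1$,
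$$e_d(\kappa)=1-T_d\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}=\tanh^2\Big(d\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big). \tag{1.3}$$
For every nondiagonal $\Sigma$, we show that $e_d(\kappa_*)$ is exactly the best worst-case efficiency of an influence function with $d$ nested rounds of regressions, in the sense of Section 3. The worst case is taken over the models satisfying conditions C1–C4 of the Appendix. Each round may contain any fixed number of regressions, applied to nonlinear functions of the whole cluster.

Several tools are classical. The upper bound combines Chebyshev iteration with the Kantorovich inequality (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). The optimality of Chebyshev polynomials for linear equations is due to Greenbaum (1979) and Nemirovsky (1992), among others. The minimizers in (1.2) were studied by Forsythe and Straus (1955) and Shapiro (1982). The main new step turns the optimality condition for (1.2) into a covariate distribution on which a round of nonlinear regressions achieves no more than one step of a linear iteration.

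Section 2 introduces the estimators and their efficiency guarantees. Section 3 gives the matching lower bound, and Section 4 evaluates it for common correlation structures. The conditions and proofs are in the Appendix.

## 2 Repeatedly bias-corrected GEE estimation

Remove from $\beta$ a component that is positive at $\beta_0$, call the remaining vector $\theta\in\mathbb R^{p-1}$, and let $J_\theta=\partial\beta/\partial\theta^T$. For a generic cluster put $U_j=X_j^T\beta_0$, with density $f_j$. Let $D$ be the $m\times(p-1)$ matrix with rows $D_j=g'(U_j)X_j^TJ_{\theta_0}$.

We call a random vector in $\mathbb R^m$ attached to the cluster a *field*, and write $\langle v,w\rangle=E(v^Tw)$. Operators on fields act on matrices column by column. Let $\mathcal N$ be the closed space of square-integrable fields $\phi(U)=(\phi(U_1),\dots,\phi(U_m))^T$. The semiparametric information $\mathcal I$ for $\theta$ (Chamberlain, 1992) is given by
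$$c^T\mathcal Ic=\min_{w\in\mathcal N}\langle Dc-w,\Sigma^{-1}(Dc-w)\rangle=\max_{v\perp\mathcal N}\{2\langle v,Dc\rangle-\langle v,\Sigma v\rangle\}. \tag{2.1}$$
The second equality follows by completing the square and taking $v=\Sigma^{-1}(Dc-w)$ at the minimizing $w$. The *efficiency* of an estimator is the largest $e$ for which its asymptotic covariance is at most $\mathcal I^{-1}/e$.

For a positive diagonal matrix $\Delta$, define the weighted marginal regression $Q_\Delta v=\phi_v(U)$, where
$$\phi_v(u)=\frac{\sum_j\Delta_j^{-1}f_j(u)E(v_j\mid U_j=u)}{f_\Delta(u)},\qquad f_\Delta=\sum_j\Delta_j^{-1}f_j .$$
It is the orthogonal projection onto $\mathcal N$ for the inner product $[v,w]=\langle v,\Delta^{-1}w\rangle$. Write $P=I-Q_\Delta$, and let $Q$ denote the unweighted regression $Q_I$.

Stack the $N=nm$ observations into a vector $\mathbf Y$ and an $N\times p$ matrix $\mathbf X$. An $m\times m$ matrix acts on stacked vectors cluster by cluster. Consider local linear regression on $X_{ij}^T\beta$ with kernel $K$ and weights $\Delta_j^{-1}$. Let the $N\times N$ matrices $H_\beta$ and $\dot H_\beta$ give its fitted values with bandwidth $h$ and its fitted slopes with bandwidth $h_1$. Put $\hat P_\beta=I-H_\beta$. Given an initial estimator $\tilde\beta$, the bias-corrected regressors are
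$$\hat D(\theta)=\operatorname{diag}(\dot H_\beta\mathbf Y)\,\hat P_{\tilde\beta}\mathbf XJ_\theta .$$

Let $L(P)$ be a finite sum of products of $P$ and constant $m\times m$ matrices. We estimate $\theta$ by solving
$$\Psi_n(\theta):=\{L(\hat P_{\tilde\beta})\hat D(\theta)\}^T\Delta^{-1}\hat P_\beta\mathbf Y=0. \tag{2.2}$$
Each occurrence of $P$ in $L$ is a further bias correction. The equation of Lai, Wang and Lian (2012), with working covariance $R$, is the case $\Delta=I$, $L=R^{-1}$, $h_1=h$.

Put $A=L(P)PD$, $\mu_2=\int t^2K(t)\,dt$, and
$$a=\Delta^{-1}PA,\qquad V=\langle a,D\rangle,\qquad \Omega=\langle a,\Sigma a\rangle,\qquad b=\tfrac12\mu_2[A,g''(U)].$$
Let $r_n=n^{-1/2}$ if $g$ is linear, and $r_n=n^{-1/2}+h^2$ otherwise.

**Theorem 1.** *Suppose that conditions C1–C5 hold, that $\tilde\beta$ is $\sqrt n$-consistent, and that $V$ is nonsingular. With probability tending to one, (2.2) has a root $\hat\theta=\theta_0+O_p(r_n)$. Every such root satisfies*
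$$\hat\theta-\theta_0=V^{-1}\Big(\frac1n\sum_{i=1}^na_i^T\varepsilon_i-h^2b\Big)+o_p(r_n).$$

**Remark 1.** For the original estimator, $a=PR^{-1}PD$. Theorem 1 of Lai, Wang and Lian (2012) omits the outer projection and the bias $b$. Both terms appear for partially linear models in Lin and Carroll (2001). They vanish if $PD$ has mean zero given all of $U_1,\dots,U_m$, the kind of assumption made by Young and Shah (2024).

The projection cannot be dropped in general. Let $(z_1,z_2,z_3)$ be uniform on the unit sphere, $X_1=(z_1,z_2)^T$, $X_2=(z_2,z_1)^T$, $\beta_0=(1,0)^T$ and $g(u)=u$. Let $R=\Sigma$ have unit variances and correlation $\rho\ne0$. Then $PD=D=(z_2,z_1)^T$ and $\Sigma^{-1}D=(D-\rho U)/(1-\rho^2)$, so $a=D/(1-\rho^2)$. With $h=h_1=n^{-1/5}$ the asymptotic variance is $3/2$, whereas their formula gives $3(1-\rho^2)/2$.

We now choose $L$. Suppose that $\Delta\le\Sigma\le\kappa\Delta$ with $\kappa>1$, and put $\Gamma=\Sigma\Delta^{-1}$. Define the polynomial $q_d$, of degree $d-1$, by
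$$1-s\,q_d(s)=T_d\Big(\frac{\kappa+1-2s}{\kappa-1}\Big)\Big/T_d\Big(\frac{\kappa+1}{\kappa-1}\Big). \tag{2.3}$$

**Theorem 2.** *Suppose that C1–C5 hold, $nh^4\to0$, $\tilde\beta$ is $\sqrt n$-consistent, and $\Delta\le\Sigma\le\kappa\Delta$ with $\kappa>1$. In each of the following cases, the root of (2.2) nearest to the initial estimator satisfies $\sqrt n(\hat\theta-\theta_0)\to N(0,V^{-1}\Omega V^{-1})$ in distribution.*

*(i) If $L=q_d(\Gamma P)$ with $d\ge1$, the efficiency is at least $e_d(\kappa)$.*

*(ii) If $L=\Gamma^{-1}$, which corresponds to the working covariance $\Sigma$, the efficiency is at least $e_2(\kappa)$.*

**Remark 2.** These guarantees survive smooth-threshold variable selection (Ueki, 2009). Replace (2.2) by $(I-\hat\delta)\Psi_n(\theta)+\hat\delta\theta=0$, where $\hat\delta$ is diagonal with entries $\min(1,\lambda|\tilde\theta_j|^{-1-\gamma})$. Assume that $n^{1/2}\lambda\to0$ and $n^{(1+\gamma)/2}\lambda\to\infty$. With probability tending to one the entries equal one at the zero coefficients, and they are $o_p(1)$ elsewhere. Thus the zero coefficients are removed and the other equations change by $o_p(1)$. By (A.1) below, Theorem 2 holds for the nonzero coefficients, with $\mathcal I$ the information in the true submodel.

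## 3 Nested regressions and the lower bound

One might hope to improve on (2.2) with covariate-dependent weights, transformed residuals, or regressions on the indices of other cluster members. The following class permits all of these. Besides $Q$, it uses the positionwise regression $(Q^\circ v)_j=E(v_j\mid U_j)$.

**Definition.** A *scheme of depth $d$* starts from the list of variables
$$v^0=(\mathbb X,\ U,\ g(U),\ g'(U),\ \varepsilon).$$
In round $k=1,\dots,d$ it forms a finite list of fields $w^k=F_k(v^{k-1})$ and sets
$$v^k=(v^{k-1},\ Qw^k,\ Q^\circ w^k).$$
Its *outputs* are the finitely many coordinates of $F_{d+1}(v^d)$. The maps $F_k$ are continuous, of at most polynomial growth. They may depend on $\Sigma$, $\beta_0$ and $g$, but not on the distribution of the covariates.

An estimator *has depth $d$* if, for some such scheme, the coordinates of its influence function are linear combinations of the outputs. The coefficients may depend on the entire distribution of the data.

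One round computes $Q_\Delta v=Q(\Delta^{-1}v)/Q(\Delta^{-1}\mathbf 1)$, since each denominator is at least $\min_j\Delta_j^{-1}$. The influence function in Theorem 2(i) therefore has depth $d$, and that in Theorem 2(ii) has depth two. Moreover, $PR^{-1}PD$ is linear in $R^{-1}$. A single scheme of depth two thus covers every working covariance and every linear combination of the resulting equations, including those tuned to the design.

Let $p=2$ and let the errors be normal. The influence function $\psi$ of a regular, asymptotically linear estimator has unit covariance with the score for $\theta$ and is orthogonal to the scores for $g$ (Newey, 1990). That is,
$$E(\psi\,\varepsilon^T\Sigma^{-1}D)=1,\qquad Q(\Sigma^{-1}\varepsilon\psi)=0. \tag{3.1}$$
These identities are all that we use of regularity. The influence function $V^{-1}a^T\varepsilon$ of Theorem 1 satisfies them.

**Theorem 3.** *Let $\Sigma$ be nondiagonal, $p=2$, $g(u)=u$, and let $\beta_0$ be given. Let $\varepsilon\sim N(0,\Sigma)$ be independent of $\mathbb X$. For every scheme of depth $d\ge1$ and every $\eta>0$, there is a distribution of $\mathbb X$ satisfying C1–C4 under which*
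$$\frac1{\mathcal I\,E\psi^2}\le e_d(\kappa_*)+\eta$$
*for every linear combination $\psi$ of the outputs that satisfies (3.1).*

Taking $\Delta$ optimal in Theorem 2 shows that $e_d(\kappa_*)$ is the exact minimax efficiency at depth $d$. Three consequences follow.

1. If $\Sigma$ is nondiagonal, no scheme of finite depth yields the efficient influence function for all designs. If $\Sigma$ is diagonal, depth one suffices: take $\Delta=\Sigma$ and $L=I$.
2. For nondiagonal $\Sigma$, the least depth that guarantees efficiency $e\in(0,1)$ is
$$\Big\lceil\operatorname{artanh}\sqrt e\ \Big/\log\frac{\sqrt{\kappa_*}+1}{\sqrt{\kappa_*}-1}\Big\rceil,$$
which is asymptotic to $\frac12\sqrt{\kappa_*}\operatorname{artanh}\sqrt e$ as $\kappa_*\to\infty$.
3. The bias-corrected GEE with $R=\Sigma$, undersmoothing and the optimal $\Delta$ is minimax among all estimators of depth two.

**Remark 3.** Theorem 3 concerns a restricted class of estimators. It does not cover sieves of growing dimension or iteration to convergence, which is how the efficient estimators cited above avoid it. It also does not cover joint regression on several indices, or derivatives of regression functions other than $g$.

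The unfavorable design depends on the scheme. Its index densities vary on a fine scale and differ between positions, as the conditions of Lai, Wang and Lian (2012) allow. We make no claim for classes with a uniform bound on smoothness.

## 4 Numerical illustration

Lemma 1 in the Appendix identifies $\kappa_*$ for the usual correlation structures. For exchangeable correlation $\rho>0$, the projections on both eigenspaces have constant diagonals. Equal weights are therefore optimal, and $\kappa_*=1+m\rho/(1-\rho)$. The depth needed for a given efficiency grows as $\sqrt m$.

For AR(1) correlation, take $\Delta_j$ proportional to $1/(\Sigma^{-1})_{jj}$. The rescaled inverse is tridiagonal with constant diagonal. Its extreme eigenvectors differ only by alternating signs, so this choice is optimal. Table 1 evaluates (1.3).

| Correlation | $m$ | $\kappa_*$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | Least $d$ for 95% |
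|---|---|---|---|---|---|---|---|
| AR(1), 0.5 | 3 | 4.44 | 0.600 | 0.938 | 0.992 | 0.999 | 3 |
| Exchangeable, 0.5 | 3 | 4 | 0.640 | 0.952 | 0.995 | 0.999 | 2 |
| Exchangeable, 0.8 | 6 | 25 | 0.148 | 0.449 | 0.703 | 0.855 | 6 |
| Exchangeable, 0.9 | 11 | 100 | 0.039 | 0.145 | 0.290 | 0.443 | 11 |

*Table 1: Minimax efficiency $e_d(\kappa_*)$.*

The first row is the covariance in Examples 1–3 of Lai, Wang and Lian (2012). There the limit at depth two is exactly $15/16$, and Theorem 2(ii) with equal weights already guarantees $1-(11/43)^2\approx0.935$. In the last row, no estimator of depth two can guarantee 15% efficiency.

## Appendix

We use the following conditions.

- **C1.** The $X_j$ are bounded. For every unit vector $\beta$ near $\beta_0$, the variables $X_j^T\beta$ have a common compact interval as support. On it, their densities are positive and continuously differentiable, and $E(X_j\mid X_j^T\beta=\cdot)$ is Lipschitz.
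- **C2.** The link $g$ is twice continuously differentiable on $\mathbb R$.
- **C3.** Model (1.1) holds, and $E(\|\varepsilon\|^q\mid\mathbb X)$ is bounded for each $q>0$.
- **C4.** The matrix $\langle D-Q^\circ D,D-Q^\circ D\rangle$ is positive definite. Consequently, so is $\mathcal I$.
- **C5.** The kernel $K$ is a symmetric Lipschitz density supported in $[-1,1]$. The bandwidths satisfy $h\asymp n^{-\alpha}$ and $h_1\asymp n^{-\alpha_1}$, with $0<\alpha_1<1/4$ and $\alpha_1\le\alpha<1/2$.

A model satisfying C1–C4 satisfies the conditions that Lai, Wang and Lian (2012) place on the model.

### Proof of Theorem 1

Fix $C_0$. We show that
$$n^{-1}\Psi_n(\theta)=n^{-1}\sum_ia_i^T\varepsilon_i-V(\theta-\theta_0)-h^2b+o_p(r_n), \tag{A.1}$$
uniformly over $\|\theta-\theta_0\|\le C_0r_n$ and $\|\tilde\beta-\beta_0\|\le C_0r_n$. Thus $\tilde\beta$ is treated as a nonrandom parameter, and all bounds below are uniform in both parameters.

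The theorem follows from (A.1). For large $C_0$, with probability close to one, the continuous map $\theta\mapsto\theta+V^{-1}\Psi_n(\theta)/n$ sends the ball into itself. Brouwer's theorem gives a root, and (A.1) gives its expansion.

By C5 there is $c>0$ such that
$$h_1+r_n/h+r_n/h_1+n^{-1/2}h_1^{-2}=O(n^{-c}).$$

*Step 1: bounds for the smoothers.* Number the observations $k,l\le N$. Put $t_{kl}=(X_l-X_k)^T\beta/h$, $z_{kl}=(1,t_{kl})^T$, and
$$M_k=(nh)^{-1}\sum_l\Delta_l^{-1}K(t_{kl})z_{kl}z_{kl}^T.$$
Then $H_{kl}$ is the first coordinate of $(nh)^{-1}\Delta_l^{-1}K(t_{kl})M_k^{-1}z_{kl}$. With $h_1$ in place of $h$, the second coordinate is $h_1\dot H_{kl}$.

Apply Bernstein's inequality to the independent clusters on a fine grid of index values. With probability tending to one, every interval of length $4h$ contains $O(nh)$ of the $U_l$. Also, for $0\le j\le3$ and uniformly in $k$,
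$$(nh)^{-1}\sum_l\Delta_l^{-1}K(t_{kl})t_{kl}^j=\int K(t)t^jf_\Delta(U_k+th)\,dt+o_p(1). \tag{A.2}$$
This holds first at $\beta_0$. It extends to the ball because $K(t)t^j$ is Lipschitz and $r_n/h\to0$. By C1, the eigenvalues of $M_k$ are bounded away from zero, including near the endpoints.

Hence $H_{kl}$ vanishes unless $|U_k-U_l|\le2h$, is $O(1/(nh))$, and has Lipschitz constant $O(1/(nh^2))$ in $\beta$. The same holds for $h_1\dot H_{kl}$ with bandwidth $h_1$. Let $\|B\|_*$ be the largest absolute row or column sum of $B$. With probability tending to one,
$$\|H_\beta\|_*+h_1\|\dot H_\beta\|_*\le C,\qquad \|H_\beta-H_{\beta_0}\|_*\le Cr_n/h,\qquad \|\dot H_\beta\|_F\le Ch_1^{-3/2}. \tag{A.3}$$

*Step 2: consistency of the smoother and its transpose.* Let $v$ be a bounded field that is a function of $\mathbb X$, stacked over clusters. Write $v_n\approx v$ if $\|v_n\|_\infty=O_p(1)$ and $\|v_n-v\|_1=o_p(n)$. We claim that
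$$v_n\approx v\quad\Longrightarrow\quad H_\beta v_n\approx Q_\Delta v\quad\text{and}\quad H_\beta^T\Delta^{-1}v_n\approx\Delta^{-1}Q_\Delta v. \tag{A.4}$$
By (A.3) we may take $v_n=v$ and $\beta=\beta_0$. Call $k$ interior if $U_k$ is farther than $h$ from the endpoints. Only $o_p(n)$ observations are not interior. By (A.2), $\sum_{k,l}|H_{kl}-\bar H_{kl}|=o_p(n)$, where
$$\bar H_{kl}=\frac{\Delta_l^{-1}K_h(U_k-U_l)}{nf_\Delta(U_k)},\qquad K_h=h^{-1}K(\cdot/h).$$
Given the cluster containing $k$, the $k$th entries of $\bar Hv$ and $\bar H^T\Delta^{-1}v$ have variances $O(1/(nh))$. Up to $O(1/(nh))$, their means are
$$\{K_h*(f_\Delta\phi_v)\}(U_k)/f_\Delta(U_k)\qquad\text{and}\qquad\Delta_k^{-1}(K_h*\phi_v)(U_k),$$
where $\phi_v$ is extended by zero. Since $K_h*\phi\to\phi$ in $L^1$ for integrable $\phi$, (A.4) follows.

*Step 3: the term without errors.* Write $\mathbf Y=\mathbf g+\boldsymbol\varepsilon$, where $\mathbf g$ has entries
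$$g(U_k)=g(X_k^T\beta)-D_k(\theta-\theta_0)+O(r_n^2).$$
Local linear smoothing reproduces linear functions. Taylor's formula therefore gives $\dot H_\beta\mathbf g=g'(U)+O(h_1+r_n/h_1)$ entrywise.

It also shows that the entries of $\hat P_\beta g(\mathbf X\beta)$ are $O(h^2)$, and are zero if $g$ is linear. By (A.2), the interior entries equal $-\frac12\mu_2h^2g''(U_k)+o_p(h^2)$. Together with (A.4), this gives $\|\hat P_\beta\mathbf g\|_\infty=O(r_n)$ and
$$\big\|\hat P_\beta\mathbf g+PD(\theta-\theta_0)+\tfrac12\mu_2h^2g''(U)\big\|_1=o_p(nr_n).$$

Fix a column $y$ of $\hat P_{\tilde\beta}\mathbf XJ_\theta$ and put $\Lambda=L(\hat P_{\tilde\beta})\operatorname{diag}(y)$, so that $\|\Lambda\|_*\le C$. The corresponding coordinate of $\Psi_n$ is
$$\{\Lambda\dot H_\beta(\mathbf g+\boldsymbol\varepsilon)\}^T\Delta^{-1}\hat P_\beta(\mathbf g+\boldsymbol\varepsilon). \tag{A.5}$$
By (A.4), $\Lambda\dot H_\beta\mathbf g$ approximates the corresponding column of $A$ in the sense of $\approx$. Since $[A,PD]=V$, the law of large numbers shows that the terms without $\boldsymbol\varepsilon$ contribute $-nV(\theta-\theta_0)-nh^2b+o_p(nr_n)$.

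*Step 4: the other terms.* Condition on the covariates. For $q\ge2$, martingale differences satisfy $\|\sum_i\chi_i\|_{L^q}^2\le C_q\sum_i\|\chi_i\|_{L^q}^2$. Applying this once for linear forms and twice for quadratic forms, and using C3, gives
$$\|v^T\boldsymbol\varepsilon\|_{L^q}\le C_q\|v\|_2,\qquad \|\boldsymbol\varepsilon^TB\boldsymbol\varepsilon-E\boldsymbol\varepsilon^TB\boldsymbol\varepsilon\|_{L^q}\le C_q\|B\|_F.$$
All coefficients below have Lipschitz constants in $(\theta,\tilde\beta)$ that are polynomial in $n$. Use Markov's inequality with large $q$ on a grid of polynomial size. It shows that such a form is uniformly $o_p(\sqrt n)$ when its coefficient norm is $O(n^{1/2-c})$.

The first linear term of (A.5) has coefficient vector $\hat P_\beta^T\Delta^{-1}\Lambda\dot H_\beta\mathbf g$. This differs entrywise by $O(n^{-c})$ from its value at the true parameters. By (A.4), that value is within $o_p(\sqrt n)$, in Euclidean norm, of the corresponding column of $a$. These terms therefore contribute $\sum_ia_i^T\varepsilon_i+o_p(\sqrt n)$.

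The second linear term has coefficient vector $\dot H_\beta^T\Lambda^T\Delta^{-1}\hat P_\beta\mathbf g$. Its entries are $O(r_n/h_1)$, so the term is $o_p(\sqrt n)$.

The quadratic term has matrix $B=\dot H_\beta^T\Lambda^T\Delta^{-1}\hat P_\beta$, with $\|B\|_F=O(h_1^{-3/2})$ and entries $O(1/(nh_1^2))$. Only $nm^2$ entries contribute to its mean, which is thus $O(h_1^{-2})=o(\sqrt n)$. This proves (A.1). $\square$

### Proof of Theorem 2

For the inner product $[\cdot,\cdot]$, the operator $\Gamma$ is self-adjoint with spectrum in $[1,\kappa]$. So is $S=P\Gamma P$ on the range of $P$. A field $v$ satisfies $\langle v,\mathcal N\rangle=0$ exactly when $\Delta v$ lies in that range. Hence (2.1) gives $\mathcal I=[PD,S^{-1}PD]$.

In both cases $PA=WPD$, where $W=q_d(S)$ in (i) and $W=P\Gamma^{-1}P$ in (ii). Put $B=S^{1/2}WS^{1/2}$. In case (i), (2.3) places the spectrum of $B$ in $[1-\delta,1+\delta]$, where $1-\delta^2=e_d(\kappa)$.

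In case (ii),
$$S^{-1}\le W\le(1+\kappa-S)/\kappa .$$
For the first inequality, compare the maximum of $2[v,z]-[z,\Gamma z]$ over $z$ in the range of $P$ with its maximum over all $z$. The second follows from $(\Gamma-1)(\kappa-\Gamma)\ge0$. Thus $1\le B\le(1+\kappa)^2/(4\kappa)$. Multiplying $L$ by a constant does not change the estimator. After doing so, the spectrum of $B$ lies in $[1-\delta,1+\delta]$, where
$$\delta=\frac{(\kappa-1)^2}{(\kappa+1)^2+4\kappa}=T_2\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-1}.$$

In either case let $y=S^{-1/2}PD\,\mathcal I^{-1/2}$, so that $[y,y]=I$. Then
$$\bar V:=\mathcal I^{-1/2}V\mathcal I^{-1/2}=[y,By]>0,\qquad \bar\Omega:=\mathcal I^{-1/2}\Omega\,\mathcal I^{-1/2}=[y,B^2y].$$
Since $B^2\le2B-(1-\delta^2)$,
$$\bar V^{-1}\bar\Omega\bar V^{-1}\le2\bar V^{-1}-(1-\delta^2)\bar V^{-2}\le(1-\delta^2)^{-1}I.$$
Theorem 1 and the central limit theorem complete the proof. $\square$

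### Two lemmas

The first lemma is the classical optimality condition for diagonal scaling. We include a proof for completeness.

**Lemma 1.** *Let $\Delta\le\Sigma\le\kappa\Delta$ with $\kappa>1$, and put $\bar\Sigma=\Delta^{-1/2}\Sigma\Delta^{-1/2}$. Then $\kappa=\kappa_*$ if and only if there are positive semidefinite matrices $M^+,M^-$ of trace one such that*
$$\bar\Sigma M^+=\kappa M^+,\qquad \bar\Sigma M^-=M^-,\qquad M^+_{jj}=M^-_{jj}\ \text{ for all }j.$$

*Proof.* Suppose such matrices exist, and let $\Delta'\le\bar\Sigma\le\kappa'\Delta'$ with $\Delta'$ diagonal. Then
$$\kappa\le\kappa'\operatorname{tr}(\Delta'M^+)=\kappa'\operatorname{tr}(\Delta'M^-)\le\kappa'.$$

Conversely, let $\kappa=\kappa_*$. Then $\kappa$ and $1$ are eigenvalues of $\bar\Sigma$, with eigenspaces $E^+$ and $E^-$. The diagonals of the positive semidefinite matrices of trace one supported on $E^\pm$ form two compact convex sets. Suppose these are disjoint. Separating them and subtracting a multiple of $I$ gives a diagonal matrix $C$ that is positive definite on $E^+$ and negative definite on $E^-$. For small $t>0$ we then have $I+tC<\bar\Sigma<\kappa(I+tC)$, which contradicts minimality. $\square$

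Call a distribution of $\mathbb X$ a *design*. In the rest of the paper, $p$, $g$, $\beta_0$ and $\varepsilon$ are as in Theorem 3.

**Lemma 2.** *Let $\mathbb X^\nu$ and $\mathbb X$ be uniformly bounded and independent of $\varepsilon$, with $\Pr(\mathbb X^\nu\ne\mathbb X)\to0$. Then every variable computed by a scheme under the design of $\mathbb X^\nu$ converges, in $L^q$ for all finite $q$, to its counterpart for $\mathbb X$.*

*Proof.* The inputs converge, and continuous maps of polynomial growth preserve convergence in all $L^q$. It remains to treat the regressions. Both are conditional expectations: if $\mathsf j$ is an independent uniform position, then $(Qw)_{\mathsf j}=E(w_{\mathsf j}\mid U_{\mathsf j})$.

By contractivity and truncation, it suffices to show that $E(w\mid T_\nu)\to E(w\mid T)$ in $L^1$ when $|w|\le1$ and $\Pr(T_\nu\ne T)\to0$. Write $E(w\mid T)=\phi(T)$ with $|\phi|\le1$. For measurable $|\chi|\le1$,
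$$|E[\{w-\phi(T_\nu)\}\chi(T_\nu)]|\le4\Pr(T_\nu\ne T),$$
because the expectation vanishes with $T$ in place of $T_\nu$. Hence $E(w\mid T_\nu)-\phi(T_\nu)\to0$ in $L^1$. Also $\phi(T_\nu)\to\phi(T)$ in $L^1$. $\square$

### Proof of Theorem 3

Write $X_j=U_j\beta_0+Z_j\beta_0^\perp$. Then $D$ is a constant multiple of $Z=(Z_1,\dots,Z_m)^T$, and after rescaling $\theta$ we may take $D=Z$. Put
$$\mathcal V(\psi)=E(\psi\,\varepsilon^T\Sigma^{-1}Z).$$
We must bound $\mathcal V(\psi)^2/(\mathcal I\,E\psi^2)$ over the nonzero combinations with $Q(\Sigma^{-1}\varepsilon\psi)=0$. Steps 1–3 do this in an auxiliary Gaussian model. Steps 4–5 transfer the bound to a design satisfying C1–C4.

*Step 1: the Gaussian model.* The minimum in (1.2) is attained by compactness, and $\kappa=\kappa_*>1$ because $\Sigma$ is nondiagonal. Take an optimal $\Delta$, with $\bar\Sigma$ and $M^\pm$ as in Lemma 1. Choose $1<\sigma_-<\sigma_+<\kappa$ so that
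$$\delta:=T_d\Big(\frac{\sigma_++\sigma_-}{\sigma_+-\sigma_-}\Big)^{-1}\qquad\text{satisfies}\qquad1-\delta^2<e_d(\kappa)+\eta/2.$$
For $l=0,\dots,d$, put
$$\sigma_l=\frac{\sigma_++\sigma_-}2-\frac{\sigma_+-\sigma_-}2\cos\frac{l\pi}d,\qquad t_l=\frac{\sigma_l-1}{\kappa-1}\in(0,1),$$
and $c_l=\sqrt{t_l}$, $s_l=\sqrt{1-t_l}$. Let $w_0=w_d=1/2$ and $w_l=1$ otherwise, and put $\gamma_l=\sqrt{w_l}/c_l$.

Take $\xi_l\sim N(0,M^+)$ and $\zeta_l\sim N(0,M^-)$, independent of each other and of $\varepsilon$. Define
$$x_l=c_l\xi_l+s_l\zeta_l,\qquad u_l=s_l\xi_l-c_l\zeta_l,\qquad G_j=(u_{0j},\dots,u_{dj}).$$
The fields $\xi_l,\zeta_l$ are orthonormal eigenvectors of $\bar\Sigma$, and $\langle x_l,\bar\Sigma x_l\rangle=\sigma_l$. Since $M^+$ and $M^-$ have the same diagonal,
$$(x_{0j},\dots,x_{dj})\ \text{ is independent of }G_j\ \text{ for every }j. \tag{A.6}$$

In the Gaussian model,
$$Z=\Delta^{1/2}\sum_l\gamma_l\xi_l,$$
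each $U_j$ equals a constant $\bar u_j$ to be chosen in Step 4, and both $Q$ and $Q^\circ$ are replaced by $v\mapsto(E(v_j\mid G_j))_j$.

*Step 2: each round raises the degree by at most one.* Let $\mathcal K_k$ be the linear span of all coordinates of the fields
$$\sum_l\gamma_lt_l^{\,i}\,\xi_l\quad(0\le i\le k),\qquad\quad\sum_l\gamma_lt_l^{\,i}\,c_ls_l\,\zeta_l\quad(0\le i\le k-1).$$
We claim that $v^k$ is a function of $\varepsilon$ and the variables in $\mathcal K_k$. This is clear for $k=0$.

Suppose it holds for $k$, and let the coordinates of the vector $y$ span $\mathcal K_k$. By joint normality, $(y-E(y\mid G_j),\varepsilon)$ is independent of $G_j$. So the conditional expectation given $G_j$ of any integrable function of $(y,\varepsilon)$ is a function of $E(y\mid G_j)$. It remains to show that the coordinates of this vector lie in $\mathcal K_{k+1}$.

If $M^+_{jj}=0$, they vanish. Otherwise, for each position $j'$,
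$$E(\xi_{lj'}\mid G_j)=\frac{M^+_{j'j}}{M^+_{jj}}\,s_lu_{lj},\qquad E(c_ls_l\zeta_{lj'}\mid G_j)=-\frac{M^-_{j'j}}{M^+_{jj}}\,t_ls_lu_{lj}.$$
Each coordinate of $E(y\mid G_j)$ is therefore $\sum_l\gamma_lq(t_l)s_lu_{lj}$ for a polynomial $q$ of degree at most $k$. Since $s_lu_l=(1-t_l)\xi_l-c_ls_l\zeta_l$, it belongs to $\mathcal K_{k+1}$. The claim follows.

*Step 3: the bound in the Gaussian model.* Put $\mathcal I_0=\sum_lw_l/\sigma_l$. Let $\psi$ be a combination of outputs with $E\{(\Sigma^{-1}\varepsilon)_j\psi\mid G_j\}=0$ for every $j$. We show that
$$\mathcal V(\psi)^2\le(1-\delta^2)\,\mathcal I_0\,E\psi^2. \tag{A.7}$$

Define the field $v=\Delta^{1/2}\Sigma^{-1}E(\varepsilon\psi\mid\xi,\zeta)$ and put $\alpha_l=\langle v,x_l\rangle$. The hypothesis gives $\langle v,u_l\rangle=0$. The projection of $v$ on the $\bar\Sigma$-invariant span of the $\xi_l,\zeta_l$ is thus $\sum_l\alpha_lx_l$. Using Bessel's inequality conditionally on $(\xi,\zeta)$, we obtain
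$$E\psi^2\ge\langle v,\bar\Sigma v\rangle\ge\sum_l\sigma_l\alpha_l^2,\qquad \mathcal V(\psi)=\sum_l\gamma_l\langle v,\xi_l\rangle=\sum_l\sqrt{w_l}\,\alpha_l. \tag{A.8}$$

By Step 2, $v_j$ is a function of the variables in $\mathcal K_d$. Each $\zeta_{lj}$ is an element of $\mathcal K_d$ plus a centered variable independent of $\mathcal K_d$. Hence $E(v_j\zeta_{lj})$ is unchanged if $v_j$ is replaced by its linear projection on $\mathcal K_d$.

Taking covariances with the generators of $\mathcal K_d$ now gives $\langle v,\zeta_l\rangle=\gamma_lc_ls_l\,q(t_l)$ for a single polynomial $q$ of degree at most $d-1$. On the other hand, $\zeta_l=s_lx_l-c_lu_l$ gives $\langle v,\zeta_l\rangle=s_l\alpha_l$. Therefore
$$\alpha_l=\sqrt{w_l}\,q(t_l).$$

For $0\le i<d$ we have $\sum_l(-1)^lw_l\cos(il\pi/d)=0$. The weights $(-1)^lw_l$ thus annihilate every polynomial of degree less than $d$ in $t_l$, or equivalently in $\sigma_l$. Apply this to $q$ and to
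$$\sigma\mapsto\sigma^{-1}\Big\{1-\delta\,T_d\Big(\frac{\sigma_++\sigma_--2\sigma}{\sigma_+-\sigma_-}\Big)\Big\},$$
whose value at $\sigma_l$ is $\{1-(-1)^l\delta\}/\sigma_l$. We find
$$\sum_l(-1)^l\sqrt{w_l}\,\alpha_l=0,\qquad \sum_l(-1)^lw_l/\sigma_l=\delta\,\mathcal I_0.$$
By (A.8) and the Cauchy–Schwarz inequality,
$$\mathcal V(\psi)^2=\Big[\sum_l\{1-(-1)^l\delta\}\sqrt{w_l}\,\alpha_l\Big]^2\le E\psi^2\sum_l\frac{w_l\{1-(-1)^l\delta\}^2}{\sigma_l}.$$
The last sum equals $(1-\delta^2)\mathcal I_0$, which proves (A.7).

*Step 4: designs that approximate the Gaussian model.* Call a bounded design *smooth* if, for every $j$ and every unit $\beta$ near $\beta_0$, both the density of $X_j^T\beta$ and its product with $E(X_j\mid X_j^T\beta=\cdot)$ are continuously differentiable on $\mathbb R$. Finite mixtures of smooth designs are smooth. Our design has three components.

The first prevents the outputs from becoming linearly dependent in the limit. Let $r$ be the largest dimension of their span over all smooth designs. Choose a smooth design $\mathcal D_*$ under which $r$ outputs, say $\psi_1,\dots,\psi_r$, are linearly independent. Put $C_*=E_{\mathcal D_*}(Z^T\Sigma^{-1}Z)$, and fix $\tau\in(0,1)$ with
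$$\frac{\tau C_*}{(1-\tau)\mathcal I_0}<\eta/2.$$
Let $\bar u_j=\bar u_0+2j$, where $\bar u_0$ exceeds every index value possible under $\mathcal D_*$.

The second component stores $G_j$ in the fine scale of $U_j$. Take a refining sequence of finite partitions of $\mathbb R^{d+1}$ that generates the Borel sets. Let $k_\nu(G_j)\in\{1,\dots,n_\nu\}$ label the cell of the $\nu$th partition that contains $G_j$. Let $\omega_1,\dots,\omega_m$ be independent of each other and of everything else, with an infinitely differentiable density supported inside $(0,1)$. Define the design $\mathcal D_\nu$ by
$$U_j^\nu=\bar u_j+\frac{k_\nu(G_j)-\omega_j}{\nu n_\nu},\qquad Z_j^\nu=Z_j1\{|Z_j|\le\nu\}.$$
It is smooth, because the relevant functions are convolutions with rescalings of the density of $\omega_j$ or of that density times $\omega_j$.

Under $\mathcal D_\nu$ the positions have disjoint index ranges, so $Q=Q^\circ$. For a function $w$ of $(\xi,\zeta,\varepsilon)$ in $L^q$, martingale convergence gives
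$$E(w\mid U_j^\nu)=E\{w\mid k_\nu(G_j)\}\to E(w\mid G_j)\quad\text{in }L^q.$$
The inputs also converge. By contractivity and induction on the rounds, every variable of any scheme converges in all $L^q$ to its counterpart in the Gaussian model.

Put $\mathcal E_\nu=\tau\mathcal D_*+(1-\tau)\mathcal D_\nu$. The two index ranges are disjoint, so a scheme runs separately on the two components.

The third component secures C1. Choose a centered disc of radius $R_\nu$ whose interior contains the support of every $X_j$ under $\mathcal E_\nu$. Under $\mathcal B_\nu$, let the $X_j$ be independent planar projections of uniform points on the sphere of radius $R_\nu$ in $\mathbb R^3$. For every unit $\beta$, the variable $X_j^T\beta$ is then uniform on $[-R_\nu,R_\nu]$, and $E(X_j\mid X_j^T\beta=t)=t\beta$. Consequently
$$\mathcal F_\nu=(1-\epsilon_\nu)\mathcal E_\nu+\epsilon_\nu\mathcal B_\nu$$
satisfies C1 for every $\epsilon_\nu\in(0,1)$. It satisfies C4 because $Z_j$ is not a function of $U_j$. Conditions C2 and C3 are immediate.

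Extend the given scheme by one round that computes $Q(\Sigma^{-1}\varepsilon\psi_k)$ for each output $\psi_k$. By Lemma 2, choose $\epsilon_\nu<1/\nu$ so small that each variable of the extended scheme under $\mathcal F_\nu$ is within $1/\nu$, in $L^2$, of its counterpart under $\mathcal E_\nu$. All these variables then converge in $L^2$ to those of the mixture $\mathcal F_\infty$ that gives weight $\tau$ to $\mathcal D_*$ and weight $1-\tau$ to the Gaussian model.

*Step 5: passage to the limit.* The density of $\mathcal B_\nu$ is an $L^1$ limit of infinitely differentiable densities supported in the same bounded set. So $\mathcal F_\nu$ is a total variation limit of smooth designs. By Lemma 2, the Gram matrix of the outputs under $\mathcal F_\nu$ has rank at most $r$.

If $r=0$, no combination satisfies (3.1) and there is nothing to prove. Otherwise the Gram matrix of $\psi_1,\dots,\psi_r$ has a positive definite limit. For large $\nu$, these outputs therefore span all the others.

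We next bound the information $\mathcal I_\nu$ of $\mathcal F_\nu$ from below. Let
$$v_*=\Delta^{-1/2}\sum_l\sqrt{w_l}\,x_l/\sigma_l$$
on the component $\mathcal D_\nu$, and $v_*=0$ on the other components. By (A.6), $v_*\perp\mathcal N$. Both $\langle v_*,D\rangle$ and $\langle v_*,\Sigma v_*\rangle$ tend to $(1-\tau)\mathcal I_0$. Formula (2.1) remains valid for fields that involve latent variables, and it gives
$$\liminf_\nu\mathcal I_\nu\ge(1-\tau)\mathcal I_0. \tag{A.9}$$

Suppose that the conclusion fails for every large $\nu$. Then there are combinations $\psi^\nu$ of $\psi_1,\dots,\psi_r$, with coefficient vectors of length one, such that under $\mathcal F_\nu$
$$Q(\Sigma^{-1}\varepsilon\psi^\nu)=0,\qquad \frac{\mathcal V(\psi^\nu)^2}{\mathcal I_\nu\,E(\psi^\nu)^2}>e_d(\kappa)+\eta.$$
Pass to a subsequence along which the coefficients converge. The limiting combination $\psi$ has $E\psi^2>0$ under $\mathcal F_\infty$. Because the extra round converges, $\psi$ satisfies the hypothesis of Step 3 on the Gaussian component.

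Thus (A.7) holds on that component. On $\mathcal D_*$, the Cauchy–Schwarz inequality gives $\mathcal V(\psi)^2\le C_*E\psi^2$. Applying the same inequality to combine the two components yields
$$\frac{\mathcal V(\psi)^2}{E\psi^2}\le\tau C_*+(1-\tau)(1-\delta^2)\mathcal I_0\qquad\text{under }\mathcal F_\infty.$$
By (A.9), the efficiencies along the subsequence have upper limit at most
$$1-\delta^2+\frac{\tau C_*}{(1-\tau)\mathcal I_0}<e_d(\kappa)+\eta.$$
This contradiction proves the theorem. $\square$

## References

Bloomfield, P., Watson, G.S., 1975. The inefficiency of least squares. *Biometrika* 62, 121–128.

Cai, Q., Wang, S., 2019. Efficient estimation in partially linear single-index models for longitudinal data. *Scand. J. Statist.* 46, 116–141.

Chamberlain, G., 1992. Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Chen, J., Li, D., Liang, H., Wang, S., 2015. Semiparametric GEE analysis in partially linear single-index models for longitudinal data. *Ann. Statist.* 43, 1682–1715.

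Cheng, G., Zhou, L., Huang, J.Z., 2014. Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* 20, 141–163.

Forsythe, G.E., Straus, E.G., 1955. On best conditioned matrices. *Proc. Amer. Math. Soc.* 6, 340–345.

Greenbaum, A., 1979. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 181–193.

Huang, J.Z., Zhang, L., Zhou, L., 2007. Efficient estimation in marginal partially linear models for longitudinal/clustered data using splines. *Scand. J. Statist.* 34, 451–477.

Lai, P., Wang, Q., Lian, H., 2012. Bias-corrected GEE estimation and smooth-threshold GEE variable selection for single-index models with clustered data. *J. Multivariate Anal.* 105, 422–432. arXiv:1108.1260.

Li, G., Lai, P., Lian, H., 2015. Variable selection and estimation for partially linear single-index models with longitudinal data. *Stat. Comput.* 25, 579–593. arXiv:1402.1649.

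Li, G., Zhu, L., Xue, L., Feng, S., 2010. Empirical likelihood inference in partially linear single-index models for longitudinal data. *J. Multivariate Anal.* 101, 718–732.

Lin, X., Carroll, R.J., 2001. Semiparametric regression for clustered data using generalized estimating equations. *J. Amer. Statist. Assoc.* 96, 1045–1056.

Marshall, A.W., Olkin, I., 1990. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Math.* 40, 89–93.

Nemirovsky, A.S., 1992. Information-based complexity of linear operator equations. *J. Complexity* 8, 153–175.

Newey, W.K., 1990. Semiparametric efficiency bounds. *J. Appl. Econometrics* 5, 99–135.

Shapiro, A., 1982. Optimally scaled matrices, necessary and sufficient conditions. *Numer. Math.* 39, 239–245.

Ueki, M., 2009. A note on automatic variable selection using smooth-threshold estimating equations. *Biometrika* 96, 1005–1011.

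Wang, N., Carroll, R.J., Lin, X., 2005. Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* 100, 147–157.

Young, E.H., Shah, R.D., 2024. Sandwich boosting for accurate estimation in partially linear models for grouped data. arXiv:2307.11401.
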